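# What Is It Worth to Know the Worker? Tight Budget Bounds for Task Assignment with I.I.D. Workers and Known Confusion Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The crowdsourcing system QASCA examines the confusion matrix of each arriving worker before deciding which questions she receives. Simpler systems choose the questions first. In this paper, we determine how much budget any system can save by examining the worker. We assume a large pool of independent questions with $\ell$ labels and a known common prior. Workers are drawn independently from a known distribution, and their confusion matrices are observed.

For Accuracy with error $\varepsilon\le 1/10$, and a fixed $\eta\in(0,1]$, allow the worker-blind system error $(1+\eta)\varepsilon$. We prove that the largest possible saving is a factor
$$\Theta\big(\ell\,\log\min\{\ell,\ \log(1/\varepsilon)\}\big).$$
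We then let the error tend to zero and compare systems with asymptotically equal error exponents. In this limit we express the largest saving exactly through the constants of a vector covering problem. It is $\ell\ln\ell+\Theta(\ell)$ for Accuracy and $\Theta(\ell)$ for the ratio-of-expectations F-score. If each worker is described by a single accuracy of at least $1/\ell$, it lies between $3/2$ and $2$ for every $\ell$.

**Keywords:** Crowdsourcing; Online Task Assignment; Sequential Testing; Lower Bounds

## 1. INTRODUCTION

A requester who posts $n$ questions on a crowdsourcing platform must decide which $k$ of them go into each worker's task (or HIT). Suppose the questions ask in which country a company was founded. One worker may know Scandinavian firms and another East Asian firms. Once earlier answers have narrowed a question down to a region, it pays to show it to the right person.

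QASCA, by Zheng et al. [16], can exploit this. For each arriving worker it estimates how her answers would change the distribution matrix, and it selects questions accordingly. We call such a system *aware*. Its five competitors, as described in [16, Section 6.2.1], select questions without reference to the arriving worker. We call such a system *blind*. QASCA wins the reported experiments, but its rule looks only one HIT ahead. This raises the question of how far the best aware system can be ahead of the best blind one.

**Our solutions.** We answer this question in terms of the budget needed for a given quality. Two difficulties arise:

- **Arbitrary workers.** Classical sequential analysis fixes the workers and lets the error vanish, so that each answer is a negligible part of the evidence. We need bounds that also hold when one answer can decide a question, and when some labels cannot be told apart.
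- **Routing needs information.** An aware system can direct a question to a specialist only after learning something about its label. A tight bound must charge it for that knowledge.

In the model of Section 2, our contributions are as follows.

(1) For Accuracy with error $\varepsilon\le1/10$, every aware system is matched, up to a fixed factor $1+\eta$ in error, by a blind system with $O(\ell\log\min\{\ell,\log(1/\varepsilon)\})$ times its budget (Theorem 1). This holds even if the aware system foresees all arrivals.

(2) For every $\ell\ge2$ and $\varepsilon\le 1/10$, we construct a crowd on which this factor is necessary, even if the blind system may double the error (Theorem 2).

(3) For asymptotically equal error exponents, we identify the worst-case factor for Accuracy and F-score*, under both worker models of [16] (Theorems 3 and 4).

Section 2 defines the problem. Section 3 treats a given quality level, and Section 4 the high-quality limit. Section 5 reviews related work and Section 6 concludes. All proofs are in the Appendix.

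## 2. THE TASK ASSIGNMENT PROBLEM

We describe the model in Section 2.1 and the two kinds of system in Section 2.2. Section 2.3 reduces both to a single question.

### 2.1 Question and Worker Model

The true labels of the questions are drawn independently from a prior $\pi$ on $\{1,\dots,\ell\}$, where $\ell\ge2$ and every $\pi_a>0$.

A *crowd* is a distribution $\mu$ with positive mass on each of finitely many worker types. A worker of type $w$ gives answer $y$ to a question with true label $a$ with probability $M^w_{a,y}$. Workers have independent types drawn from $\mu$, and each completes one HIT of $k$ distinct questions, with $k$ fixed. Answers are independent given the labels and types. Systems know $\pi$, $\mu$ and the matrices $M^w$.

This is the Confusion Matrix (CM) model of [16]. The Worker Probability (WP) model is the special case in which a type-$w$ worker is right with probability $m^w$ and otherwise picks a wrong label uniformly. For WP we assume $m^w\ge1/\ell$.

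Let $\chi(a)$ be the correct result for label $a$. For Accuracy, $\chi(a)=a$. For F-score the results are 1 (target) and 2 (non-target), with $\chi(1)=1$ and $\chi(a)=2$ for $a\ne1$. Let $e_a$ be the probability that a uniformly chosen question gets a wrong result, given that its label is $a$.

The *loss* is one minus the quality. For Accuracy it is $\sum_a\pi_ae_a$. For F-score with parameter $\alpha\in(0,1)$, we use the ratio of expectations F-score* of [16], with expectations taken over the whole run. Its loss is
$$\frac{\alpha\,\mathrm{FP}+(1-\alpha)\,\mathrm{FN}}{\pi_1+\alpha\,\mathrm{FP}-\alpha\,\mathrm{FN}},\qquad \mathrm{FN}=\pi_1e_1,\quad \mathrm{FP}=\sum_{a\ne1}\pi_ae_a. \tag{1}$$
The denominator lies in $[(1-\alpha)\pi_1,1]$. Hence, for fixed $\pi$ and $\alpha$, both losses are within constant factors of $\max_ae_a$.

### 2.2 Aware and Blind Assignment

A system that issues $m$ HITs for $n$ questions has *budget* $mk/n$, the number of answers per question.

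**DEFINITION 1.** *An aware system may see the types of all $m$ workers in advance. A blind system must fill each HIT before seeing that worker's type, which it learns together with her answers. Both may randomize and use all earlier observations. We write $z_{\rm aw}(\varepsilon)$ and $z_{\rm bl}(\varepsilon)$ for the infimum of the budgets, over all $n$ and $m$, of aware and blind systems with loss less than $\varepsilon$.*

A blind system can thus stop early on easy questions and weight answers by worker quality. It lacks only the ability to match questions to workers.

**EXAMPLE 1.** *Let the prior be uniform, and let the labels form $\ell/2$ pairs. Half of the workers report only the pair that contains the true label. Each of the others is an expert on one random pair: she is always right on that pair and uninformative elsewhere. An aware system needs about two answers per question, one for the pair and one from its expert. A blind system that waits for the right expert spends $\ell$ answers per question on average.*

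### 2.3 Reduction to One Question

A *procedure* handles one question. Using a private random seed and the answers so far, it repeatedly either requests an answer from a type of its choice, or stops and returns a result. If it makes $N_w$ requests of type $w$, its *load* is $\max_w\mathbb E[N_w]/\mu(w)$. It is *bounded* if its number of requests has a deterministic bound.

A *stopping rule* is a procedure whose types are drawn independently from $\mu$, each after the decision to continue. Its *cost* is the expectation of its number $\tau$ of samples $(w,y)$.

**LEMMA 1.** *$z_{\rm aw}(\varepsilon)$ is the infimum of the loads of procedures with loss less than $\varepsilon$, and bounded procedures suffice. Likewise, $z_{\rm bl}(\varepsilon)$ is the infimum of the costs of stopping rules with loss less than $\varepsilon$.*

The aware systems built in the proof look only at the current worker. Our lower bounds on the saving therefore do not rely on foresight.

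## 3. THE SAVING AT A GIVEN QUALITY

### 3.1 A Limit on Every Aware System

**THEOREM 1.** *There is an absolute constant $C$ such that, for every prior, every crowd, $\eta\in(0,1]$ and $\varepsilon\in(0,1/10]$, the budgets for Accuracy satisfy*
$$z_{\rm bl}\big((1+\eta)\varepsilon\big)\le \frac{C\,\ell}{\eta^{3}}\,\ln\frac{\min\{\ell,\ln(1/\varepsilon)\}}{\eta}\cdot z_{\rm aw}(\varepsilon).$$
*For F-score\*, the same inequality holds with the factor $C\bar\eta^{-3}\ell\ln(\ell/\bar\eta)$, where $\bar\eta=(1-\alpha)\eta$.*

The confusion matrices may have zero entries or identical rows.

The proof starts from the supply of workers. With budget $z$, questions with label $a$ receive on average at most $(z/\pi_a)\mu(w)$ answers of type $w$. If a procedure separates $a$ from another label, then about $z/\pi_a$ random workers must carry enough information to do so too. Separating all pairs at once costs a further factor $\log\ell$, and averaging over $a$ gives $O(z\ell\log\ell)$.

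To replace $\log\ell$ by $\log\log(1/\varepsilon)$, we show that labels which are close in Hellinger distance must share their supply, because no procedure can route them apart. This limits how many labels can be crowded together, and it permits a much cheaper union bound.

### 3.2 A Crowd That Attains the Limit

**THEOREM 2.** *There is an absolute constant $c>0$ with the following property. For every $\ell\ge2$ and $\varepsilon\in(0,1/10]$, under the uniform prior and Accuracy, some crowd has $0<z_{\rm aw}(\varepsilon)<\infty$ and*
$$z_{\rm bl}(2\varepsilon)\ge c\,\ell\,\ln\min\{\ell,\ln(1/\varepsilon)\}\cdot z_{\rm aw}(\varepsilon).$$

We enlarge the pairs of Example 1 to groups of size $g$. Confirming a label now takes one specialist for each of its $g-1$ rivals. An aware system calls exactly these specialists. A blind system must wait for all of them, and it pays the coupon collector's factor $\ln g$.

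While waiting, the blind system also gathers inconclusive evidence. That evidence must be too weak to reach error $2\varepsilon$, so we take $g$ to be at most a power of $\ln(1/\varepsilon)$.

## 4. THE SAVING IN THE HIGH-QUALITY LIMIT

To compare the metrics and the worker models, fix $\pi$ and $\alpha$ and define
$$\mathrm{Gap}=\lim_{\gamma\downarrow0}\ \limsup_{\varepsilon\downarrow0}\ \sup_\mu\ \frac{z_{\rm bl}(\varepsilon^{1-\gamma})}{z_{\rm aw}(\varepsilon)}.$$
The supremum ranges over crowds of the chosen model with $0<z_{\rm aw}(\varepsilon)<\infty$, so the crowd may depend on $\varepsilon$. The outer limit exists by monotonicity.

### 4.1 A Covering Constant

**DEFINITION 2.** *A cover is a finite list of vectors in $[0,1]^d$ whose sum is at least 1 in every coordinate. For a random cover with finitely many possible values, let $\nu(v)$ be the expected number of copies of $v$ in it. Let each $v$ arrive as an independent Poisson process of rate $\nu(v)$, and let $\theta(\nu)$ be the expected time until the arrivals form a cover. Define $\rho_d=\sup\theta(\nu)$, over all such random covers.*

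Someone who could sort the arrivals among many bins would cover one bin per unit of time. Someone who fills one bin at a time needs $\theta(\nu)$ units per bin. In our problem a bin is a question, a coordinate is a rival label, and a vector is the evidence in one answer.

### 4.2 Metrics and Worker Models

**THEOREM 3.** *For every $\ell\ge2$, every prior and every $\alpha\in(0,1)$, the value of* Gap *is as follows.*

| Worker model | Accuracy | F-score* |
|---|---|---|
| CM | $\ell\,\rho_{\ell-1}$ | $(\ell-1)\rho_1+\rho_{\ell-1}$ |
| WP ($m^w\ge1/\ell$) | $\rho_1$ | $\rho_1$ |

**THEOREM 4.** *For every $d\ge1$, $\ \sum_{i=1}^{2d}1/i\le\rho_d\le\ln d+3.5$. Moreover, $3/2\le\rho_1\le2$.*

Under CM, Gap is therefore $\ell\ln\ell+\Theta(\ell)$ for Accuracy and $\Theta(\ell)$ for F-score*. With two labels it lies between 3 and 4. Under WP it is at most 2, however many labels there are.

The blind rule behind these upper bounds does not need to know $\mu$. It keeps asking a question until some label leads all labels with a different result by a prescribed likelihood ratio.

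## 5. RELATED WORK

**Task Assignment:** CDAS [11] and AskIt! [4] select questions by the confidence of their current results, and QASCA [16] also uses the metric and the arriving worker. Karger, Oh and Shah [9] show that adaptivity saves only a constant factor in a minimax model with binary, homogeneous questions. Ho, Jabbari and Vaughan [7] obtain gains from adaptivity for tasks of several types, and Khetan and Oh [10] for tasks of varying difficulty. In our comparison both systems are adaptive, and questions differ only in their hidden labels. Relaxing a shared budget to a single-question problem, as in Lemma 1, is a standard device; see Hu and Frazier [8].

**Sequential Testing:** The closest work is by Massoulié and Xu [12]. They route jobs with hidden labels to a limited supply of experts. Their policy is asymptotically optimal for a fixed crowd with bounded likelihood ratios, as the error vanishes. We borrow their view of evidence as a vector-valued workload, and our constructions follow their guess-then-verify pattern. Shah et al. [14] study a related matching problem with uncertain task types. Building on Chernoff [5], Naghshvar and Javidi [13] characterize the gain from adaptively chosen experiments, for fixed experiments and without supply constraints.

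For a fixed crowd, these asymptotics bound the saving for Accuracy by $\ell$. Indeed, let $D_a$ be the least Kullback–Leibler divergence from label $a$ to another label for one random worker. To first order, the aware budget is at least $\ln(1/\varepsilon)\max_a\pi_a/D_a$, and the blind budget is $\ln(1/\varepsilon)\sum_a\pi_a/D_a$. Theorems 3 and 4 show that this bound fails by a factor of order $\ln\ell$ once it must hold uniformly over crowds. We know of no earlier tight bound that is uniform over crowds.

Our stopping rules are variants of the likelihood-ratio tests of Wald [15] and of Baum and Veeravalli [2]. Weighted pairwise tests in Hellinger distance are in the spirit of Birgé [3].

**Bin Covering:** Alon et al. [1] study vector covering in the worst case. For $d=1$, filling one bin at a time is the Dual Next-Fit algorithm, which Fischer and Röglin [6] analyze on i.i.d. items. The bounds $3/2\le\rho_1\le2$ are not new: they correspond to the bound $2/3$ of [6] and the classical ratio $1/2$. Our lower bound on $\rho_d$ uses the instance of [6] in every coordinate.

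## 6. CONCLUSIONS AND FUTURE WORK

For i.i.d. workers with known confusion matrices, we have determined the order of the largest saving from worker-aware assignment for Accuracy, at every error level up to $1/10$ and with a fixed relative slack in the error. We have also identified its high-quality limit for both metrics and both worker models.

The extremal crowds are artificial, and we do not claim that QASCA's own rule attains the saving on them. Three questions remain open: (1) whether the slack $1+\eta$ in Theorem 1 can be removed; (2) the tight order for F-score* at a fixed loss; (3) the saving when confusion matrices must be learned from returning workers.

# APPENDIX

We write $P_a$ and $\mathbb E_a$ when the true label is $a$. Let $\Lambda_t(a)$ be the product of $M^w_{a,y}$ over the first $t$ samples. We use two standard facts.

- **Ville's inequality.** A nonnegative supermartingale that starts at 1 ever reaches $K$ with probability at most $1/K$. Under $P_a$, the ratio $\Lambda_t(j)/\Lambda_t(a)$ is such a process.
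- **Change of measure.** If an event $E$ is determined when a procedure stops, and $\Lambda(a)\le K\Lambda(j)$ at that time on $E$, then $P_a(E)\le KP_j(E)$.

## A. PROOF FOR LEMMA 1

*From systems to procedures.* Place the given question at a uniformly random one of the $n$ positions, and simulate everything else with the seed. This gives a bounded procedure with the same errors $e_a$. Type-$w$ workers give $mk\mu(w)$ answers in expectation, so the load is at most $mk/n$.

If the system is blind, then whenever it selects our question we can use a fresh sample from $\mu$ as the worker's type. This gives a stopping rule of cost at most $mk/n$.

*From procedures to systems.* Take a procedure of finite load $z$ and loss less than $\varepsilon$. Truncating it after $D$ requests keeps the loss below $\varepsilon$ if $D$ is large.

Split the $n$ questions into $g$ equal batches and run an independent copy of the procedure on each question. Batch $i$ makes its $r$-th request in epoch $i+r-1$. In any epoch, each question makes at most one request. The number of type-$w$ requests is thus a sum of independent indicators, with mean at most $(n/g)z\mu(w)$.

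Fix $\zeta>0$ and give each epoch $\lceil(z+\zeta)n/(gk)\rceil$ workers. Each serves up to $k$ pending requests of her type. Spare slots are filled arbitrarily and their answers ignored. By the law of large numbers, all requests are served with probability tending to 1 as $n\to\infty$. The loss is therefore eventually below $\varepsilon$, and the budget tends to $(z+\zeta)(g+D-1)/g$. Let $g\to\infty$ and $\zeta\to0$.

For a stopping rule of cost $z$, split the questions into $k$ equal queues. Each HIT takes the first unfinished question of each queue. Within a queue the runs are i.i.d., so $\lceil(z+\zeta)n/k\rceil$ HITs finish all queues with probability tending to 1. This system is blind. ∎

## B. PROOF FOR THEOREM 1

For $0<s\le1/2$, define
$$h^w_{aj}(s)=1-\sum_y(M^w_{a,y})^{1-s}(M^w_{j,y})^s\in[0,1],\qquad h_{aj}(s)=\sum_w\mu(w)h^w_{aj}(s).$$
Put $H(a,j)=h_{aj}(1/2)$. This is a squared Hellinger distance, so $H(a,b)\le2H(a,j)+2H(b,j)$. Fix $0<\delta\le1/22$.

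### B.1 The Information in the Supply

**LEMMA 2.** *Let a bounded procedure satisfy $\mathbb E_aN_w\le T\mu(w)$ for all $w$, and let $E$ be an event determined by its run. Then $T\,h_{aj}(s)\ge\delta^3/12$ in each of these cases:*

*(i) $s=1/2$ and $P_a(E)-P_j(E)\ge\delta$;*

*(ii) $0<s\le1/2$, $P_a(E)\ge\delta$ and $P_j(E)^s\le\delta/8$.*

PROOF. Let $R_t=\Lambda_t(j)/\Lambda_t(a)$. Let $\sigma$ be the first time that $R_t\ge2/\delta$ or the procedure stops. Under $P_a$, a request of type $w$ lowers $R_t^s$ by $R_t^sh^w_{aj}(s)$ in conditional expectation. Summing over the requests before $\sigma$ gives
$$1-\mathbb E_aR_\sigma^s\le\sqrt{2/\delta}\;T\,h_{aj}(s).\tag{2}$$

Let $E'$ be the event that $E$ occurs and $R_t$ never reaches $2/\delta$. It is determined at time $\sigma$. Put $p=P_a(E')$ and $q=P_j(E')$. Then $q\le P_j(E)$, and Ville's inequality gives $p\ge P_a(E)-\delta/2$. Hölder's inequality on $E'$ and on its complement yields
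$$\mathbb E_aR_\sigma^s\le p^{1-s}q^s+(1-p)^{1-s}(1-q)^s.$$

In case (i), the left side of (2) is therefore at least $(p-q)^2/2\ge\delta^2/8$. In case (ii), it is at least $1-\delta/8-\sqrt{1-\delta/2}\ge\delta/8$. In both cases $T h_{aj}(s)\ge(\delta^2/8)\sqrt{\delta/2}\ge\delta^3/12$. ∎

### B.2 Close Labels Share Their Supply

Fix a bounded procedure with load $z$, errors $e_a$ and loss less than $\varepsilon$. We may assume $z>0$, since otherwise it is already a stopping rule of cost 0. By Lemma 1, it suffices to build a stopping rule with loss less than $(1+\eta)\varepsilon$ whose cost is the stated multiple of $z$.

Let $O_a$ be the distribution of the procedure's result under $P_a$. Call $a$ and $j$ *far* if the total variation distance between $O_a$ and $O_j$ exceeds $3\delta$.

Fix $\varepsilon_0\in(0,1)$ and put $\varepsilon_j=\max\{e_j,\varepsilon_0\}$. Let $s_j$ be the largest $s\le1/2$ with $\varepsilon_j^s\ge\delta/8$. With $\kappa=\delta^3/25$, define
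$$B_a(t)=\{b:\ tH(a,b)\le\kappa\},\qquad t_a=\min\{t>0:\ t\,\pi(B_a(t))\ge z\}.$$
The minimum exists because $t\,\pi(B_a(t))$ is upper semicontinuous and lies between $t\pi_a$ and $t$. In particular,
$$x_a:=\pi_at_a/z\in(0,1].$$

**LEMMA 3.** *If $a$ and $j$ are far, then $t_aH(a,j)\ge\kappa$ and $t_ah_{aj}(s_j)\ge\kappa$.*

PROOF. Let $B=B_a(t_a)$. Let $P_B$ and $\Lambda_t(B)$ be the averages of $P_b$ and $\Lambda_t(b)$ over $b\in B$, with weights $\pi_b/\pi(B)$.

Modify the procedure so that it aborts as soon as $\Lambda_t(B)\le\Lambda_t(a)/2$. It now makes requests only when $\Lambda_t(a)<2\Lambda_t(B)$. Under $P_a$, its expected number of type-$w$ requests is therefore at most
$$2\,\mathbb E_BN_w\le\frac{2z\mu(w)}{\pi(B)}\le2t_a\mu(w).$$
So Lemma 2 applies to the modified procedure with $T=2t_a$.

Every $b\in B$ has $TH(a,b)\le2\kappa<\delta^3/12$. By case (i), $P_a(\text{abort})-P_b(\text{abort})<\delta$. Averaging over $b$ and using $P_B(\text{abort})\le P_a(\text{abort})/2$, we get $P_a(\text{abort})<2\delta$.

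Choose a set $S$ of results with $O_a(S)-O_j(S)>3\delta$. Case (i), for the event "no abort and result in $S$", gives the first claim. It also gives the second if $s_j=1/2$.

If $s_j<1/2$, then $e_j^{s_j}\le\delta/8$, and in particular $e_j<3\delta$. The distance between $O_a$ and $O_j$ is at most $\max\{P_a(\text{result}\ne\chi(j)),e_j\}$. Hence $P_a(\text{result}\ne\chi(j))>3\delta$. Apply case (ii) to the event "no abort and result $\ne\chi(j)$". ∎

### B.3 The Stopping Rule

Choose weights $q_{aj}>0$ for the far pairs, with $\sum_aq_{aj}\le1$ for each $j$. Call $j$ *excluded at time $t$* if
$$\Lambda_t(j)\le\delta\,\varepsilon_j\,q_{aj}\,\Lambda_t(a)\quad\text{for some $a$ far from $j$.}$$
A label of maximum likelihood is not excluded.

Stop at the first $t\ge0$ at which the distributions $O_j$ of the non-excluded labels are pairwise within distance $6\delta$. Among these labels take $b$ with the least $e_b$, and return a result drawn from $O_b$.

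*Errors.* By Ville's inequality, the true label $a$ is ever excluded with probability at most $\delta\varepsilon_a$. Suppose it is not excluded when the rule stops.

- If $\chi(b)=\chi(a)$, the result is wrong with probability $e_b\le e_a$.
- Otherwise $e_a\ge O_a(\chi(b))\ge1-e_b-6\delta$, so $e_a\ge1/2-3\delta\ge1/3$. The result is then wrong with probability at most $e_a+6\delta\le(1+18\delta)e_a$.

The errors of the rule thus satisfy
$$e'_a\le(1+19\delta)e_a+\delta\varepsilon_0.\tag{3}$$

*Time.* Let $a$ be the true label. The rule has stopped by any time at which all labels far from $a$ are excluded. If there are no such labels, then $\tau=0$, and we ignore $a$ in the cost estimates.

For $j$ far from $a$, Markov's inequality for $(\Lambda_t(j)/\Lambda_t(a))^s$ shows that $j$ is not excluded at time $t$ with probability at most
$$(\delta\varepsilon_jq_{aj})^{-s}e^{-t\,h_{aj}(s)}.$$
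Put $u=\kappa t/t_a$ and $r_{aj}=t_aH(a,j)/\kappa$, so that $r_{aj}\ge1$ by Lemma 3. Taking $s=s_j$ and $s=1/2$ gives
$$P_a(\tau>t)\le\frac8{\delta^2}\sum_{j\text{ far from }a}\frac{\min\{e^{-u},\ e^{-ur_{aj}}/\varepsilon_0\}}{q_{aj}}.\tag{4}$$

Lemma 3 also gives $t_a/\kappa\ge1$. If $P_a(\tau>t)\le A_ae^{-u}$ for all $t$, with $A_a\ge1$, then summing $\min\{1,A_ae^{-u}\}$ over $t$ yields
$$\pi_a\mathbb E_a\tau\le(z/\kappa)\,x_a(\ln A_a+2).\tag{5}$$

### B.4 The Bound in Terms of $\ell$

Take $q_{aj}=1/\ell$. By (4) we may use $A_a=8\ell^2/\delta^2$. By (5), the cost is at most $50\delta^{-3}\ell\ln(8\ell/\delta)\,z$, whatever $\varepsilon_0$ is.

For Accuracy, take $\delta=\eta/22$ and $\varepsilon_0$ small. By (3), the loss is less than $(1+\eta)\varepsilon$.

For F-score*, let $f$ and $f'$ be the losses of the procedure and of the rule. From (1),
$$f'-f=\frac{\alpha(1-f)\,\mathrm{FP}'+(1-\alpha+\alpha f)\,\mathrm{FN}'-f\pi_1}{\pi_1+\alpha\,\mathrm{FP}'-\alpha\,\mathrm{FN}'}.$$
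The numerator vanishes at $(\mathrm{FP},\mathrm{FN})$, so by (3) it is at most $19\delta f\pi_1+\delta\varepsilon_0$. The denominator is at least $(1-\alpha)\pi_1$. Taking $\delta=\bar\eta/22$ and $\varepsilon_0$ small proves the claim for F-score*.

### B.5 The Bound in Terms of $\varepsilon$

Consider Accuracy, with $\delta=\eta/22$, $\varepsilon_0=\varepsilon$ and $L=\ln(1/\varepsilon)>2$. Define
$$i_a=\Big\lfloor\log_2\frac{t_a}{\ell z}\Big\rfloor,\qquad\omega_a=\frac1{(1+|i_a|)^2},\qquad q_{aj}=\frac{x_a\omega_a}{120\,r_{aj}^2}.$$

*The weights are admissible.* Fix $j$, an integer $i$ and an integer $p\ge0$. Let $S$ consist of the labels $b$ far from $j$ with $i_b=i$ and $2^p\le r_{bj}<2^{p+1}$. If $S$ is nonempty, pick $a\in S$. Every $b\in S$ has $t_a/2<t_b<2t_a$, and so
$$H(a,b)\le2H(a,j)+2H(b,j)\le12\cdot2^p\kappa/t_a.$$
Thus $S\subseteq B_a(t_a/(12\cdot2^p))$. The minimality of $t_a$ gives $\pi(S)<12\cdot2^pz/t_a$, and hence $\sum_{b\in S}x_b\le24\cdot2^p$. Summing over $p$ and $i$,
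$$\sum_aq_{aj}\le\frac1{120}\sum_{i\in\mathbb Z}\frac1{(1+|i|)^2}\sum_{p\ge0}24\cdot2^{-p}<1.$$
In particular, the sums $Q_a=\sum_jq_{aj}$ satisfy $\sum_aQ_a\le\ell$.

*The tail.* For $u\ge2$ and $r\ge1$,
$$\min\{e^{-u},e^{L-ur}\}\le(2L/r)^4e^{-u}.$$
This is clear if $r\le2L$. If $r>2L>4$, then $L-u(r-1)\le-r$ and $e^{-r}\le24/r^4$.

Since $r_{aj}^{-4}/q_{aj}=(120/(x_a\omega_a))^2q_{aj}$, inequality (4) lets us take
$$A_a=\frac8{\delta^2}(2L)^4\Big(\frac{120}{x_a\omega_a}\Big)^2(1+Q_a).$$
For $u<2$ the tail bound is trivial, because $A_a\ge e^2$. Using $x_a\le1$ and $x_a\ln(1/x_a)\le1$, we obtain
$$x_a(\ln A_a+2)\le O(\ln(L/\delta))+Q_a+4x_a\ln(1+|i_a|).$$

*The cost.* Call $a$ *heavy* if $\pi_a\ge\delta\varepsilon/\ell$. A heavy label has $2^{i_a}\le1/(\ell\pi_a)\le1/(\delta\varepsilon)$. So if $i_a\ge0$, then $\ln(1+i_a)=O(\ln(L/\delta))$.

For each $i<0$, the labels with $i_a=i$ have $\sum x_a\le2^{i+1}\ell$. The terms $x_a\ln(1+|i_a|)$ with $i_a<0$ therefore sum to $O(\ell)$. By (5),
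$$\sum_{a\text{ heavy}}\pi_a\mathbb E_a\tau\le\Gamma:=C'\delta^{-3}\ell\ln(L/\delta)\,z$$
for an absolute constant $C'$.

Finally, force the rule to stop after $\lfloor\Gamma/(\delta\varepsilon)\rfloor$ samples. The labels that are not heavy have total prior at most $\delta\varepsilon$. They add at most $\Gamma$ to the cost and $\delta\varepsilon$ to the loss. By Markov's inequality, forced stops on heavy labels add at most $\delta\varepsilon$ to the loss. With (3), the loss is less than $(1+22\delta)\varepsilon=(1+\eta)\varepsilon$, and the cost is at most $2\Gamma$.

The better of this rule and the rule of B.4 proves the theorem. ∎

## C. PROOF FOR THEOREM 2

Let $L=\ln(1/\varepsilon)$, $g=\min\{\ell,\max\{2,\lfloor L^{1/3}\rfloor\}\}$ and $\beta=1/(4g)$. Then $\ln g\ge\frac16\ln\min\{\ell,L\}$.

Form $\lfloor\ell/g\rfloor$ *full groups* of $g$ labels, and make each remaining label a group by itself. The full groups contain at least half of the labels. Two fixed labels serve as the answers "yes" and "no". The crowd has three kinds of type.

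- The *router* has weight 1. She answers with a fixed representative of the true label's group.
- Each full group has a *guide* of weight $g/\ell$. On a label of her group, she is right with probability $1-\beta$, and otherwise names another member uniformly. On all other labels she gives one fixed answer.
- Each ordered pair $a\ne j$ in a full group has a *checker* $(a,j)$ of weight $1/\ell$. She says yes with probability $1-\beta$ on $a$, with probability 0 on $j$ and outside the group, and with probability $\beta$ on the rest of the group. Otherwise she says no.

Let $Z$ be the total weight, and let $\mu$ be the weights divided by $Z$. Note that $\ell Z\ge\ell+g^2\ge6$.

*An aware procedure.* Ask the router, and stop if the group is a singleton. Otherwise repeat the following round. Ask the group's guide for a label $b$, ask all $g-1$ checkers $(b,j)$, and return $b$ if they all say yes.

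If $b$ is wrong, the checker $(b,\text{true label})$ says no, so the procedure never errs. A round succeeds with probability $(1-\beta)^g\ge3/4$. By symmetry within groups, the expected use of each type is at most $4/3$ times its weight. Hence $z_{\rm aw}(\varepsilon)\le4Z/3$.

*Every stopping rule is slow.* Take a stopping rule with loss less than $2\varepsilon$, and imagine that sampling continues after it stops. Put $t=\lfloor\ell Z\ln g/100\rfloor$. Let the true label $a$ lie in a full group.

Call a sample *relevant* if it comes from the guide or a checker of that group. Other samples have equal likelihood under all members of the group. A sample is relevant with probability $g^2/(\ell Z)$. By Markov's inequality, with probability at least $24/25$, fewer than $g^2\ln g/4$ of the first $t$ samples are relevant.

For another member $j$ of the group, a *veto of $j$* is a yes from some checker $(b,j)$. A sample vetoes $j$ with a probability $p\le5/(4\ell Z)<1/2$ that does not depend on $j$. So $j$ survives $t$ samples without a veto with probability
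$$u=(1-p)^t\ge e^{-2pt}\ge g^{-1/25}.$$
These survival events are pairwise negatively correlated, since $(1-2p)^t\le u^2$. By Chebyshev's inequality, the probability that no $j$ survives is at most
$$\frac{1-u}{(g-1)u}\le\frac{g^{1/25}-1}{g-1}\le\frac1{25}.$$

A relevant sample that does not veto $j$ multiplies $\Lambda(a)/\Lambda(j)$ by at most $4g^2$. Therefore, with probability at least $0.92$,
$$\text{some }j\ne a\text{ has }\Lambda_{t'}(a)\le K\Lambda_{t'}(j)\text{ for all }t'\le t.\tag{6}$$
Here $K=1$ if $g=2$, because then $g^2\ln g/4<1$. If $g\ge3$, we can take $K=e^{g^3/2}$, because $\ln g\,\ln(2g)\le g$. In that case $27\le g^3\le L$. In both cases $K\varepsilon\le1/10$.

By change of measure,
$$P_a\big(\text{result}=a,\ \Lambda_\tau(a)\le K\Lambda_\tau(j)\big)\le KP_j(\text{result}=a).$$
Summed over the pairs $a\ne j$ with weight $1/\ell$, the right side is $K$ times the loss, which is at most $0.2$. A wrong result also has probability at most $0.2$. Under the prior, event (6) has probability at least $0.46$. Hence $P(\tau>t)\ge0.06$, and
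$$z_{\rm bl}(2\varepsilon)\ge0.06\,(t+1)\ge6\cdot10^{-4}\,\ell Z\ln g.$$
This proves the inequality. Since $z_{\rm bl}(2\varepsilon)>0$, Theorem 1 also gives $z_{\rm aw}(\varepsilon)>0$. ∎

## D. PROOF FOR THEOREM 3

Let $J_a=\{j:\chi(j)\ne\chi(a)\}$ and $d_a=|J_a|$. Both CM entries of the table equal $\sum_a\rho_{d_a}$. The constants $\rho_d$ are finite by Theorem 4, whose proof is independent of this one.

### D.1 Making Evidence Nonnegative

Fix the true label $a$. For $j\in J_a$ and a sample $(w,y)$ with $M^w_{a,y}>0$, put
$$x_j=\ln\frac{M^w_{a,y}}{M^w_{j,y}}\in(-\infty,\infty],\qquad\xi_j=\min\{x_j,2\},\qquad v_j=(x_j-2)_++\mathbb E_a[\xi_j\mid w].$$
Let $X_j(t)$ and $V_j(t)$ be the sums of $x_j$ and $v_j$ over the first $t$ samples.

**LEMMA 4.** *We have $v_j\ge0$. Let $s\in(0,1]$ and $u>0$, and let types be chosen in any adaptive way. With $P_a$-probability at least $1-2e^{-su}$,*
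$$(1-5s)V_j(t)-u\le X_j(t)\le(1+5s)V_j(t)+u\quad\text{for all }t.$$

PROOF. Drop the index $j$ and write $\bar\xi=\mathbb E_a[\xi\mid w]$. We claim that
$$0\le e^{|\xi|}-1-|\xi|\le5(\xi-1+e^{-x}).$$
For $x\le0$, the middle term equals the bracket. For $0<x\le2$, the middle term is at most $(e^2-3)x^2/4$ and the bracket is at least $(1+e^{-2})x^2/4$. For $x>2$, the middle term is $e^2-3<5$ and the bracket is at least 1.

Since $\mathbb E_a[e^{-x}\mid w]\le1$, the bracket has conditional mean at most $\bar\xi$. Hence $\bar\xi\ge0$, and
$$\mathbb E_a[e^{\pm s\xi}\mid w]\le1\pm s\bar\xi+s^2\,\mathbb E_a\big[e^{|\xi|}-1-|\xi|\ \big|\ w\big]\le e^{\pm s\bar\xi+5s^2\bar\xi}.$$
So for each sign, $\exp\big(\pm s\sum(\xi-\bar\xi)-5s^2\sum\bar\xi\big)$ is a supermartingale. Apply Ville's inequality, and use $X=V+\sum(\xi-\bar\xi)$ and $\sum\bar\xi\le V$. ∎

### D.2 Upper Bounds

Fix $\gamma\in(0,1)$. Put
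$$L=\ln(1/\varepsilon),\qquad s=\gamma/40,\qquad L_1=(1-\gamma/2)L,\qquad L_2=(1-3\gamma/4)L.$$
All asymptotic terms here refer to $\varepsilon\to0$, and they are uniform over crowds and procedures.

The stopping rule returns $\chi(b)$ as soon as some $b$ has $\Lambda_t(b)>0$ and $\Lambda_t(b)\ge e^{L_2}\Lambda_t(j)$ for all $j\in J_b$. By Ville's inequality, its errors are at most $\ell e^{-L_2}$. Its loss is therefore less than $\varepsilon^{1-\gamma}$ for small $\varepsilon$. We bound its cost in terms of any bounded procedure with load $z$ and loss less than $\varepsilon$.

*The procedure produces covers.* Fix $a$ and $j\in J_a$. When the procedure stops, change of measure gives
$$P_a\big(X_j<(1-\gamma/4)L\big)\le e_a+e^{(1-\gamma/4)L}e_j=o(1).$$
Apply Lemma 4 with $u=\gamma L/8$. With probability $p=1-o(1)$, every $j\in J_a$ ends with
$$V_j\ge\frac{1-3\gamma/8}{1+\gamma/8}\,L\ge L_1.$$

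Assign to each sample the vector $(\min\{1,v_j/L_1\})_{j\in J_a}$. Conditioned on the event above, the procedure's samples form a random cover in dimension $d_a$. The conditional expected number of samples equal to $(w,y)$ is at most
$$T\mu(w)M^w_{a,y},\qquad\text{where }T=\frac z{\pi_ap}.$$

*Random samples produce covers too.* Let i.i.d. samples arrive at Poisson rate $T$. Every vector then arrives at least as fast as in Definition 2. The expected number of samples until $V_j\ge L_1$ for all $j\in J_a$ is therefore at most $T\rho_{d_a}$.

Cut the sample sequence into consecutive i.i.d. blocks of this kind. After $i$ blocks, $V_j\ge iL_1$. By Lemma 4 with $u=i\gamma L/8$, all $X_j$ are then at least $L_2$, except with probability $2\ell e^{-si\gamma L/8}$. The expected number of blocks until this first happens is thus $1+o(1)$, and the rule has stopped by then. Wald's identity gives
$$\mathbb E_a\tau\le(1+o(1))\,\rho_{d_a}z/\pi_a.$$
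Averaging over $a$ proves $\mathrm{Gap}\le\sum_a\rho_{d_a}$.

*The WP model.* Here $x_j\le0$ unless $y=a$. Neither the value of $x_j$ at $y=a$ nor $\mathbb E_a[\xi_j\mid w]$ depends on $a$ or $j$. So $v_j$ depends only on $w$ and on whether the answer is correct, and the probability of a correct answer does not depend on $a$.

We may therefore draw $a$ from $\pi$ and obtain a single one-dimensional random cover, with $T=z/p$. Blocks now have mean length at most $\rho_1z/p$ under every label. This proves $\mathrm{Gap}\le\rho_1$.

### D.3 Lower Bounds

In this part $L\to\infty$ is a free parameter, and $\varepsilon=Le^{-L}$.

*The CM model.* For each $a$, fix a random cover with coordinates indexed by $J_a$ and expected counts $\nu_a$. Put $v_j=0$ for $j\notin J_a$. The crowd has two kinds of type.

- A *guide* of weight 1 is a WP worker with accuracy $1-1/L$.
- For each $a$ and each $v$ with $\nu_a(v)>0$, a *checker* $(a,v)$ has weight $\pi_a\nu_a(v)$. She says yes with probability $1-1/L$ on $a$, and with probability $e^{-v_jL}/L$ on each $j\ne a$. Otherwise she says no.

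Let $Z$ be the total weight. The distribution of the types does not depend on $L$.

The aware procedure repeats the following round. It asks the guide for a label $b$, draws a cover for $b$, and asks a checker $(b,v)$ for each $v$ in that cover. If they all say yes, it returns $\chi(b)$.

A round names and confirms the true label with probability $1-O(1/L)$. It returns a wrong result with probability at most $e^{-L}$. So the loss is less than $\varepsilon$ for large $L$, and the expected use of each type tends to its weight. Thus $z_{\rm aw}(\varepsilon)\le Z+o(1)$.

The covers use finitely many numbers. Hence there is $\gamma_0>0$ such that any sum of these numbers, with repetitions, that is below 1 is at most $1-3\gamma_0$. Let $\gamma\le\gamma_0$, and for each $L$ take any stopping rule with loss less than $\varepsilon^{1-\gamma}$.

Let $a$ be the true label. Let $\sigma_a$ be the number of samples until the vectors of the checkers $(a,\cdot)$ seen so far form a cover. Its distribution does not depend on $L$, and $\mathbb E\sigma_a=Z\theta(\nu_a)/\pi_a$.

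Fix $t$. With probability $1-o(1)$, in the first $t$ samples every guide answers $a$, every checker $(a,\cdot)$ says yes, and every other checker says no. Such a sample has $x_j\le v_jL+\ln(\ell L)$ if it comes from a checker $(a,v)$, and $x_j\le\ln(\ell L)$ otherwise. If also $\sigma_a>t$ and $L$ is large, then some $j\in J_a$ has $X_j(t')\le(1-2\gamma_0)L$ for all $t'\le t$.

By change of measure, the probability that this happens and $\tau\le t$ is at most
$$e_a+\sum_{j\in J_a}e^{(1-2\gamma_0)L}e_j=o(1).$$
Hence $\liminf P_a(\tau>t)\ge P(\sigma_a>t)$. Summing over $t$ by Fatou's lemma and averaging over $a$, we get
$$\liminf z_{\rm bl}(\varepsilon^{1-\gamma})\ge Z\sum_a\theta(\nu_a).$$
By D.2 this also forces $z_{\rm aw}(\varepsilon)>0$. Taking suprema over the random covers proves $\mathrm{Gap}\ge\sum_a\rho_{d_a}$.

*The WP model.* Fix a one-dimensional random cover with positive entries. Type $v$ has weight $\nu(v)$, and her correct answer is $e^{vL}$ times as likely as each wrong one. Again let $Z$ be the total weight.

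In a round, the aware procedure draws a cover and asks those types. If they all give the same answer $b$, it returns $\chi(b)$. A round succeeds with probability $1-o(1)$ and errs with probability at most $\ell e^{-L}$. So $z_{\rm aw}(\varepsilon)\le Z+o(1)$.

For a stopping rule, the first $t$ answers are all correct with probability $1-o(1)$, and a correct answer of type $v$ has $x_j=vL$. The preceding argument applies with $\mathbb E\sigma_a=Z\theta(\nu)$ for every $a$. This gives $\mathrm{Gap}\ge\rho_1$. ∎

## E. PROOF FOR THEOREM 4

*Lower bound.* In dimension 1, use the instance of [6, Theorem 15]. The cover is $(1-\zeta^i,\zeta^i)$, with $i$ uniform in $\{1,\dots,N\}$. Large entries arrive at rate 1.

Fix a time $t$ and let $\zeta\to0$. Up to an event of vanishing probability, the sum at time $t$ is below 1 in each of two cases:

- no large entry has arrived;
- exactly one large entry $1-\zeta^i$ has arrived, and no small entry of size at least $\zeta^i$.

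Their total probability is $e^{-t}+te^{-t}N^{-1}\sum_{i=1}^Ne^{-it/N}$. This tends to $1-(1-e^{-t})^2$ as $N\to\infty$.

In dimension $d$, put one such cover on each axis. The coordinates are then independent, and Fatou's lemma gives
$$\rho_d\ge\int_0^\infty\big(1-(1-e^{-t})^{2d}\big)\,dt=\sum_{i=1}^{2d}\frac1i.$$

*Upper bound.* Fix one coordinate and let $S$ be its sum at time $t$. We show that $P(S<1)\le12e^{-t}$.

Regard every entry of every possible cover $A$ as a separate Poisson stream, whose rate is the probability $p_A$ of that cover. Discard zero entries and scale each cover down to sum exactly 1. This can only decrease $S$.

In each cover with an entry of at least $1/2$, mark one such entry. Let $p$ be the total probability of these covers. Write $S=S'+S''$ for the independent contributions of these covers and of the others.

Since $1-4^{-x}\ge x$ on $[0,1/2]$, we have $\mathbb E\,4^{-S''}\le e^{-(1-p)t}$. Hence $P(S''<1)\le4e^{-(1-p)t}$.

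Marked entries arrive at rate $p$, and any two of them sum to at least 1. Let $R$ be the unmarked part of $S'$, and let $y_A$ be the sum of the unmarked entries of $A$. With sums taken over the covers that have a marked entry,
$$P(S'<1)\le e^{-pt}\Big(1+t\sum_Ap_AP(R<y_A)\Big).$$
If $R<y_A$, then $\sum_xx/(R+x)\ge y_A/(R+y_A)>1/2$, where $x$ ranges over the unmarked entries of $A$. Therefore
$$t\sum_Ap_AP(R<y_A)\le2\sum_A\sum_xtp_A\,\mathbb E\frac{x}{R+x}=2P(R>0)\le2.$$
The equality applies the identity $\mathbb E[Nf(N)]=\mathbb E[N]\,\mathbb E f(N+1)$ to the Poisson count $N$ of each stream. So $P(S'<1)\le3e^{-pt}$, and by independence $P(S<1)\le12e^{-t}$.

A union bound over the coordinates now gives
$$\rho_d\le\int_0^\infty\min\{1,12de^{-t}\}\,dt=\ln(12d)+1<\ln d+3.5.$$

Finally, for $d=1$ the sum grows at mean rate at least 1, and it is below 2 when it first reaches 1. Wald's identity gives $\rho_1\le2$. ∎
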